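# DIMENSION-FREE COMPLEXITY OF ONE PROXIMAL STEP FOR LIPSCHITZ PSEUDOMONOTONE EQUILIBRIUM PROBLEMS: THE EXPONENT IS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the dimension-free oracle complexity of the proximal subproblem of a Lipschitz pseudomonotone equilibrium problem. Let $L$ be the Lipschitz constant, $c$ the regularization parameter and $D$ a bound on the diameter of the feasible set, and put $\kappa=L/c$. For large $\kappa$, every randomized algorithm needs $\Omega(\kappa^3/\log^9\kappa)$ queries to solve the subproblem with tolerance $cD^2/\kappa^2$. The hard instances are variational inequalities in high dimension whose operators are pseudomonotone on the feasible set. A deterministic algorithm reaches the same tolerance with $O(\kappa^3\log^2\kappa)$ queries. The corresponding cost for monotone operators is $O(\kappa\log\kappa)$. In the pseudomonotone case, a hybrid cutting plane scheme obtains essentially the residual and distance guarantees of the proximal point with $O(\kappa^2)$ queries, without solving the subproblem.

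**Keywords**: Pseudomonotone equilibrium problem, proximal point, regularization, oracle complexity, lower bound.

**Mathematics Subject Classifications**: 49J40, 90C33, 65K15, 68Q17.

# 1 INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a nonempty closed convex set of diameter at most $D$. Let $f:C\times C\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$\text{Find } x\in C:\ f(x,y)\ge0\quad\forall y\in C.\tag{EP}$$

Given $x^g\in C$ and $c>0$, one step of the inexact proximal point method, or of Tikhonov regularization, asks for a *$\delta$-solution* of the regularized problem:

$$\text{Find } x\in C:\ f(x,y)+c\langle x-x^g,y-x\rangle\ge-\delta\quad\forall y\in C.\tag{REP}$$

The basic example is the variational inequality, where $f(x,y)=\langle F(x),y-x\rangle$. If $F$ is monotone and $L$-Lipschitz, then (REP) is strongly monotone. Up to a logarithm, it can be solved with $\kappa:=L/c$ evaluations of $F$ [14].

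For pseudomonotone $f$ and $c<L$, the regularized bifunction may lose every monotonicity property. The behaviour of its solutions was studied in [10, 19] and by Dinh, Hung and Muu [8]. The latter authors regard (REP) as difficult to solve. For that reason they propose to replace it by the bilevel problem of projecting $x^g$ onto the solution set of (EP). They leave the difficulty unquantified.

Later work does not quantify it either. Brito, Lara and Yuan [5] prove that proximal steps exist for every parameter, for star-monotone operators satisfying topological conditions. Resolvents are computed in [1, 17] in regimes where the subproblem is strongly monotone. The algorithm of [2] has a dimension-dependent bound and needs a Minty solution of the problem to which it is applied. We know of no lower bound that separates (REP) from its monotone counterpart.

This article proves three results for Lipschitz pseudomonotone problems.

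- The main one is a lower bound (Theorem 3.1). For large $\kappa$ and $\delta=cD^2/\kappa^2$, every randomized algorithm needs $\Omega(\kappa^3/\log^9\kappa)$ queries on some high-dimensional variational inequality. This holds even if it only has to come within distance of order $D/\log^2\kappa$ of a $\delta$-solution.
- The exponent cannot be raised. For general bifunctions, $O(\kappa^3\log^2(2\kappa/\theta))$ queries give a $\theta cD^2$-solution (Theorem 4.1).
- The bilevel scheme of [8], with a fixed step, reproduces the two basic estimates for the proximal point with $O(\kappa^2)$ queries (Proposition 5.1). In this sense the preference expressed in [8] is justified by a polynomial gap.

The lower bound uses several known devices. Krylov chains and maxima of shifted linear forms go back to Nemirovsky and Yudin [13]. Thresholding a randomly placed chain, in order to handle randomized algorithms, follows [6, 20]; see [16] for a recent use with monotone operators. Hiding a path in a tube is the idea of [9]. The new point is a pseudomonotone operator that forces about $\kappa^2$ linear problems, each of cost about $\kappa$, to be solved one after another. The upper bound combines Ivanov's ball constraint [11] with the extragradient method [12, 15].

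Section 2 fixes the model and constructs the linear problem. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 makes the comparison with the bilevel approach.

# 2 THE MODEL AND A HARD LINEAR BLOCK

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$. An operator $F$ is pseudomonotone on $C$ if the bifunction $\langle F(x),y-x\rangle$ is.

We work under the following assumptions.

$(A_1)$ $f$ is pseudomonotone on $C$.

$(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

$(A_3)$ $|f(x,u)-f(x,v)-f(y,u)+f(y,v)|\le L\|x-y\|\|u-v\|$ for all $x,y,u,v\in C$.

Condition $(A_3)$ is a Lipschitz condition of Antipin's type [3]. All three assumptions hold for a variational inequality whose operator is pseudomonotone and $L$-Lipschitz on $C$.

An algorithm knows $C,x^g,L,c,D,\delta$. A *query* at $x\in C$ returns the function $f(x,\cdot)$ exactly; for a variational inequality it returns $F(x)$. The queries and the output are points of $C$. They may be arbitrary measurable functions of the earlier answers and of a random seed. Only queries are counted.

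The next lemma gives a linear system that is slow to solve, although its skew part is controlled by its symmetric part up to a logarithm.

**Lemma 2.1.** *Let $m=2^J$ with $J\ge3$, and let $\Lambda=7J+10$. There are an $m\times m$ matrix $B$ and a unit vector $u\in\mathbb R^m_+$ such that, with $\|\xi\|_B^2:=\langle B\xi,\xi\rangle$,*

a) *$\|\xi\|\le\|\xi\|_B$, $\ \|B\|\le\Lambda m$, and $|\langle B\xi,\zeta\rangle|\le\Lambda\|\xi\|_B\|\zeta\|_B$ for all $\xi,\zeta$;*

b) *$B_{kl}=0$ for $k>l+1$, only the first coordinate of $Bu$ is nonzero, and $\|Bu\|\le\Lambda$;*

c) *$u_m\ge1/4$.*

*Proof.* On $\ell^2(\mathbb Z)$ let $(Sx)_n=x_{n-1}$. Put $r=1-1/m$ and

$$A=I+m\Big(a_0(I-S)+\sum_{i=0}^J2^{-i}(I-S^{-2^i})\Big),\qquad a_0=(m-1)\Big(\frac1m+\sum_{i=0}^J2^{-i}(1-r^{2^i})\Big).$$

Then $0<a_0\le J+2$ and $\|A\|\le\Lambda m$. For $|\omega|\le\pi$, the Fourier symbol satisfies

$$|\hat A(\omega)|\le1+(2J+3)m|\omega|,\qquad \operatorname{Re}\hat A(\omega)\ge1+m\sum_{i=0}^J2^{-i}(1-\cos2^i\omega).$$

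If $|\omega|\ge\pi/(2m)$, some $2^i|\omega|$ lies in $[\pi/2,\pi]$, and the corresponding summand is at least $|\omega|/\pi$. It follows that $\operatorname{Re}\hat A\ge\max\{1,(1+m|\omega|)/\pi\}$ for all $|\omega|\le\pi$. Hence $|\hat A|\le\Lambda\operatorname{Re}\hat A$. By the Plancherel and Cauchy–Schwarz inequalities, $A$ satisfies a).

Let $\bar u_n=r^{|n|}$ and $b=A\bar u$. The choice of $a_0$ gives $b_n=0$ for $n\ge1$. Since $\|(I-S)\bar u\|\le\|\bar u\|/(m-1)$,

$$\|b\|\le\|\bar u\|+m(2J+3)\|(I-S)\bar u\|\le\Lambda\|\bar u\|.$$

The space $E=\operatorname{span}\{b,Ab,\dots,A^{m-2}b\}$ consists of sequences that vanish for $n\ge m-1$. Therefore

$$\frac{\operatorname{dist}(\bar u,E)^2}{\|\bar u\|^2}\ge\frac{r^{2m-2}}{1+r^2}\ge\frac{\exp(-2)}2>\frac1{16}.$$

The vectors spanning $E$ are independent. Otherwise the injective map $A$ would leave $E$ invariant, and $E$ would contain $\bar u$.

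Orthonormalize $b,Ab,\dots,A^{m-2}b,\bar u$ in this order, choosing signs so that $\bar u$ has nonnegative coordinates. Let $B$ be the matrix of the compression of $A$ to their span, and let $u$ be the coordinate vector of $\bar u/\|\bar u\|$. Then a), b) and c) hold. □

# 3 A LOWER BOUND FOR THE PROXIMAL SUBPROBLEM

We construct instances with $x^g=0$, $c=1/2$ and $D=4m$, and rescale them at the end. They contain $m^2$ copies of the system of Lemma 2.1, placed along a hidden branch of a tree. A vector $q$ switches the copies on in turn. Near a certain path the operator drives each copy to its solution. At points where a copy is switched on before its predecessor is solved, the operator is very small and discloses at most one new vertex.

With $m$ and $\Lambda$ as in Lemma 2.1, set

$$T=m^2,\quad N=m^3,\quad a=\frac1{1200\Lambda},\quad \mu=a^2,\quad \rho=\frac\mu{16},\quad K=16\Lambda^3m,$$

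$$\sigma=\frac1{16N},\qquad \varepsilon=\frac{\rho^2}{400\,mK\sqrt N}.$$

We write $[t]=\min\{1,\max\{0,t\}\}$. All constants in $O(\cdot)$ are absolute.

**The feasible set.** Take a rooted tree of depth $N$ in which every internal vertex has $\Delta:=\lceil10N^2/\varepsilon\rceil$ children. Let $V$ be the set of its vertices other than the root. Points are written $z=(h,q,x)\in\mathbb R\times\mathbb R^T\times\mathbb R^V$, and $y=(q,x)$. For $Y\subset V$ put $x(Y)=\sum_{i\in Y}x_i$. Define

$$C=\{z:\ h\ge0,\ \|z\|\le2m,\ \|y\|\le m,\ a\ge q_1\ge\dots\ge q_T\ge0,\ x\ge0,\ x(V)\le N\}.$$

The operator depends on a branch $(i_1,\dots,i_N)$ from the root to a leaf. Let $Y_k$ consist of $i_k$ and its descendants.

We identify $\mathbb R^N=(\mathbb R^m)^T$ with the vectors supported on the branch. Let $\mathbf B$ act as $B$ on each of these $T$ blocks and as zero off the branch. Put $\|x\|_B^2=\langle\mathbf Bx,x\rangle$. Split $x=\xi+e$, where $\xi_i=(x_i-\varepsilon)_+$ on the branch and $\xi_i=0$ off it. Put

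$$\hat y=(q,\xi,e),\qquad \|\hat y\|_*^2=\|q\|^2+\|\xi\|_B^2+K\|e\|^2.$$

The map $y\mapsto\hat y$ is nonexpansive for the Euclidean norms.

**The path and the first operator.** For $t\in\mathbb R$ and $1\le j\le T$ define

$$\gamma_j(t)=a[t-j+1],\qquad X(q)=\big(\mu[2q_j/a-1]\,u\big)_{j=1}^T,\qquad \Gamma(t)=\big(\gamma(t),X(\gamma(t)),0\big).$$

As $\|u\|_B^2\le\|Bu\|\le\Lambda$, we have

$$\|X(q)-X(\tilde q)\|_B\le2a\sqrt\Lambda\,\|q-\tilde q\|,\qquad \|\mathbf BX(q)-\mathbf BX(\tilde q)\|\le2a\Lambda\|q-\tilde q\|.\tag{1}$$

Let $\beta=\max\{1,h/m\}$, so that $1\le\beta\le2$ on $C$. Let

$$\tau=\frac{\|y\|^2}2+\begin{cases}m(h-m),&h\le m,\\ (h^2-m^2)/2,&h\ge m.\end{cases}$$

Then $\nabla\tau=(m\beta,y)$. Finally, define

$$M=1+\min_{t\in\mathbb R}\big\{|\tau-t|+\|\hat y-\Gamma(t)\|_*^2\big\},\qquad G_j=a\Big[\frac{\tau-j+1}M\Big],$$

$$W=\big(q-G,\ \mathbf B(\xi-X(q))+Ke\big),\qquad F_0=-\nabla\tau+4\beta^2(0,W).$$

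Thus $G$ is the vector $\gamma(\tau)$, smoothed over a window whose width $M$ grows with the distance from the path.

Let $t$ attain the minimum defining $M$. Since $|\tau-t|\le M-1$, the numbers $G_j$ and $\gamma_j(t)$ agree unless $\tau-M<j-1<\tau+M-1$. Hence $\|G-\gamma(t)\|\le a\sqrt{2M}$. Together with (1), this gives

$$\|q-G\|\le2\sqrt M,\qquad \|\xi-X(q)\|_B\le2\sqrt M,\qquad \sqrt K\|e\|\le\sqrt M.\tag{2}$$

Fix $z\in C$ and a direction $v=(v_h,v_y)$ with $z+sv\in C$ for small $s>0$. A prime denotes the right derivative at $s=0$ along $z+sv$. For $M$, $G$ and $W$, the symbols $|M'|$, $\|G'\|$, $\|W'\|$ denote upper limits of the norms of the difference quotients.

In each coordinate, one of $\xi'$ and $e'$ vanishes. So $\langle\xi',e'\rangle=0$, and $n:=\|\hat y'\|_*$ satisfies $\|v_y\|\le n\le\sqrt K\|v_y\|$. By Lemma 2.1 a) and the choice of $K$,

$$\Lambda\|e'\|_B\le\tfrac14\sqrt K\|e'\|.\tag{3}$$

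The definition of $M$ gives $|M'|\le|\tau'|+2\sqrt M\,n$. At most $2M$ of the numbers $(\tau-j+1)/M$ lie in $[0,1]$. Consequently

$$\|G'\|\le a\sqrt{2/M}\,\big(|\tau'|+|M'|\big)\le3a\big(|\tau'|/\sqrt M+n\big).\tag{4}$$

The following inequality is a quantitative form of the first-order criterion for pseudomonotonicity (compare [7]).

**Lemma 3.1.** *With $g=\langle F_0(z),v\rangle$, it holds that*

$$\liminf_{s\downarrow0}\frac{\langle F_0(z+sv)-F_0(z),v\rangle}s\ge\frac{\|v_y\|^2-g^2}2.$$

*Proof.* Write $\zeta=\xi-X(q)$. Then

$$\langle W,v_y\rangle=\langle q-G,q'\rangle+\langle\mathbf B\zeta,\xi'\rangle+\langle\mathbf B\zeta,e'\rangle+K\langle e,e'\rangle+K\langle e,\xi'\rangle.$$

By (2) and (3), the first four terms are bounded in absolute value by $2$, $2\Lambda$, $\frac12$ and $1$ times $\sqrt M\,n$, respectively. On the branch $0\le e_i\le\varepsilon$, so the last term is bounded by $K\varepsilon\sqrt N\,n\le n$. Thus $|\langle W,v_y\rangle|\le3\Lambda\sqrt M\,n$.

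The definition of $F_0$ gives

$$\tau'=4\beta^2\langle W,v_y\rangle-g.\tag{5}$$

Hence $|\tau'|\le48\Lambda\sqrt M\,n+|g|$. Substituting this into (4), we obtain $\|G'\|\le147a\Lambda n+3a|g|$.

By (3) we have $|\langle\mathbf B\xi',e'\rangle|\le n^2/8$, and by (1) we have $|\langle\mathbf BX',x'\rangle|\le a\Lambda n^2$. Since $148a\Lambda\le1/8$,

$$\liminf_{s\downarrow0}\frac{\langle W(z+sv)-W(z),v_y\rangle}s\ge n^2-\frac{n^2}8-a\Lambda n^2-\|G'\|n\ge\frac34n^2-3a|g|n.\tag{6}$$

The remaining contributions to the required lower limit are

$$-m\beta'v_h-\|v_y\|^2+8\beta\beta'\langle W,v_y\rangle.$$

Here $\beta'\in\{0,v_h/m\}$, so $\beta'v_h=m\beta'^2$. Using (5), $\tau'=m\beta v_h+\langle y,v_y\rangle$ and $\|y\|\le m$, we rewrite and bound them as

$$m^2\beta'^2+\frac{2\beta'}\beta\big(\langle y,v_y\rangle+g\big)-\|v_y\|^2\ge-\Big(n+\frac{|g|}m\Big)^2-n^2.$$

Adding $4\beta^2$ times (6) shows that the lower limit is at least

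$$n^2-\Big(48a+\frac2m\Big)|g|n-\frac{g^2}{m^2}\ge\frac{n^2-g^2}2.\qquad\square$$

**The final operator.** The operator $F_0$ would allow all blocks to be solved in parallel. We now mask it. Put $j(k)=\lceil k/m\rceil$ and $q_{T+1}=0$, and define

$$\ell_k(z)=\frac{q_{j(k)+1}}a-\frac14-2k\sigma-\frac{x(Y_k)}\rho\qquad(1\le k\le N),$$

$$p(z)=16\max\Big\{\sum_k\pi_k\ell_k(z)-\frac\sigma2\|\pi\|^2:\ \pi\ge0,\ \sum_k\pi_k\le1\Big\}.$$

The maximizer $\pi$ is the projection of $(\ell_k(z)/\sigma)_k$ onto the constraint set. The function $p$ is convex and nonnegative, and it has the Lipschitz gradient $\nabla p=16\sum_k\pi_k\nabla\ell_k$. Both $p$ and $\nabla p$ vanish where all $\ell_k\le0$.

Using the Euclidean distance, set

$$\chi=\big[3-\operatorname{dist}(\hat y,\Gamma(\mathbb R))/\rho\big],\qquad F_1=(1-p)_+F_0+\nabla p,\qquad F=(\chi+\nu)F_1.$$

The constant $\nu>0$ is chosen so small that $\nu F_1$ is $1$-Lipschitz on $C$ for each of the finitely many branches.

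**Lemma 3.2.** *The operator $F$ has the following properties.*

a) *$F_1=F_0$ at every point of $C$ where $\chi>0$.*

b) *$F$ is pseudomonotone on $C$.*

c) *$F$ is $c_0K$-Lipschitz on $C$ for an absolute constant $c_0$.*

*Proof.* a) Choose $t$ with $\|\hat y-\Gamma(t)\|\le3\rho$. Fix $k$ and let $j=j(k)$.

If $t\le j$, then $q_{j+1}\le3\rho\le a/4$, so $\ell_k\le0$. If $t>j$, the last coordinate of block $j$ of $X(\gamma(t))$ is $\mu u_m\ge4\rho$. Since $i_{jm}\in Y_k$ and $x\ge0$, we get $x(Y_k)\ge\xi_{i_{jm}}\ge\rho$, and again $\ell_k\le0$. Thus $p$ and $\nabla p$ vanish.

b) As $\chi+\nu>0$, it suffices to consider $F_1$. For distinct $z_0,z_1\in C$ put $v=z_1-z_0$ and

$$\varphi(s)=\langle F_1(z_0+sv),v\rangle,\qquad g(s)=\langle F_0(z_0+sv),v\rangle,\qquad P(s)=p(z_0+sv).$$

Suppose that $\varphi(0)\ge0>\varphi(1)$, and let $s_0$ be the largest zero of $\varphi$ in $[0,1]$. Then $\varphi<0$ on $(s_0,1]$.

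If $P(s_0)\ge1$, then $P'(s_0)=\varphi(s_0)=0$. By convexity, $P\ge1$ and $\varphi=P'\ge0$ on $[s_0,1]$. This is a contradiction.

If $P(s_0)<1$, consider $\varphi/(1-P)=g+P'/(1-P)$ near $s_0$. Because $P'$ is nondecreasing, the lower right derivative of the second summand at $s_0$ is at least

$$\frac{P'(s_0)^2}{(1-P(s_0))^2}=g(s_0)^2.$$

By Lemma 3.1, the lower right derivative of the sum is at least $(\|v_y\|^2+g(s_0)^2)/2$. This number is positive, because $v_y=0$ implies $g(s_0)=-m\beta v_h\ne0$. Thus $\varphi>0$ immediately to the right of $s_0$, which is again a contradiction.

c) On $C$ we have $\|\nabla\tau\|\le2m$. So (1) and (4) give $\|W'\|=O(K)\|v\|$. Since $W(0)=0$, also $\|W\|=O(Km)$. The function $\beta^2$ is $(4/m)$-Lipschitz on $C$. Hence $F_0$ is $O(K)$-Lipschitz.

Where $\chi>0$, both $\|e\|$ and $\|\xi-X(q)\|$ are $O(\rho)$, and $\|q-G\|\le a\sqrt T\le m$. At such points $\|F_0\|=O(m+K\rho)=O(K\rho)$. Since $\chi$ is $(1/\rho)$-Lipschitz, $\chi F_0$ is $O(K)$-Lipschitz. By a), $F=\chi F_0+\nu F_1$ on $C$, and c) follows. □

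Next we locate the solutions of the regularized problem. Put $\bar x=(\mu u,\dots,\mu u)$, a vector supported on the branch.

**Lemma 3.3.** *Let $\delta<\rho^2/4$. If $z=(h,q,x)$ is a $\delta$-solution of (REP) for $F$, with $x^g=0$ and $c=1/2$, then $\|x-\bar x\|<\rho$.*

*Proof.* Let $r=\|z\|$ and $t=(r^2-m^2)/2$. Define

$$y^*=\big(\gamma(t),X(\gamma(t))\big),\qquad z^*=\big((r^2-\|y^*\|^2)^{1/2},\,y^*\big).$$

We have $\|y^*\|^2\le(a^2+\mu^2)\min\{t_+,T\}$, and the coordinates of $X(\gamma(t))$ sum to at most $T\mu\sqrt m\le N$. Hence $z^*\in C$ and $\|z^*\|=r$.

If $r\le m$, then $y^*=0$ and $\tau(z^*)\le0$. If $r\ge m$, the first coordinate of $z^*$ is at least $m$ and $\tau(z^*)=t$. In both cases $\Gamma(\tau(z^*))=\Gamma(t)$. For $r>0$ we also have $\nabla\tau(z^*)=\lambda z^*$ with $\lambda=\max\{1,m/r\}$.

At $z^*$ we have $\|e\|\le\varepsilon\sqrt N$. Therefore $\chi=1$ and $M-1\le2K\varepsilon^2N$ there. By the derivative bound used in (4), $\|G-\gamma(t)\|\le\sqrt2a(M-1)$. It follows that

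$$\|W(z^*)\|\le\sqrt2a(M-1)+2K\varepsilon\sqrt N\le\frac{\rho^2}{100m}.$$

*Claim 1:* $\|z-z^*\|<\rho$. Suppose not. Then $r>0$, and $\|z\|=\|z^*\|$ yields

$$\langle F_0(z^*),z-z^*\rangle\ge\frac\lambda2\|z-z^*\|^2-32m\|W(z^*)\|>0.$$

By Lemma 3.2 a) and b), $\langle F(z),z-z^*\rangle\ge0$. Testing (REP) with $z^*$ now gives

$$\delta\ge\tfrac12\langle z,z-z^*\rangle=\tfrac14\|z-z^*\|^2\ge\rho^2/4,$$

which is false.

*Claim 2:* $r^2\ge3m^2$. By Claim 1, $\|\hat y-\Gamma(t)\|\le\rho+\varepsilon\sqrt{2N}\le2\rho$. So $F(z)=(1+\nu)F_0(z)$. If $r^2<3m^2$, then $z+(1,0,0)\in C$. Testing (REP) with this point gives

$$-\delta\le-(1+\nu)m\beta+h/2\le-m/2,$$

which is false.

By Claim 2, $t\ge T$, and so $X(\gamma(t))=\bar x$. Claim 1 finishes the proof. □

**Lemma 3.4.** *If $z\in C$ and $x(Y_k)\le\varepsilon$, then $F(z)$ is determined by $z$ and $i_1,\dots,i_k$.*

*Proof.* The hypothesis gives $\xi_{i_l}=0$ for $l\ge k$. Thus $\xi$, $e$ and the list $(\xi_{i_1},\dots,\xi_{i_N})$ are determined by $z$ and $i_1,\dots,i_{k-1}$. So are $M$, $G$ and $\chi$. By Lemma 2.1 b), $\mathbf B\xi$ involves only $i_1,\dots,i_k$.

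Since $\varepsilon\le\rho\sigma$ and the $q_j$ are nonincreasing, $\ell_l(z)\le\ell_k(z)-\sigma$ for $l>k$. If the maximizer in $p(z)$ had $\pi_l>0$ for such an $l$, moving weight from $l$ to $k$ would increase the objective at rate at least $\sigma(1-\pi_k+\pi_l)>0$. Hence $\pi_l=0$ for $l>k$. The values $p(z)$ and $\nabla p(z)$ therefore involve only $Y_1,\dots,Y_k$.

It remains to consider the term $\mathbf BX(q)$. If $q_{j(k)+1}\le a/2$, then $X(q)$ vanishes in all blocks after $j(k)$. By Lemma 2.1 b), $\mathbf BX(q)$ is then supported on the first vertices of the blocks $1,\dots,j(k)$, and these are among $i_1,\dots,i_k$.

If $q_{j(k)+1}>a/2$, then $\ell_k(z)\ge\frac18-\sigma$. Hence $p(z)\ge2-24\sigma\ge1$, and $F_0$ does not enter $F(z)$. □

**Theorem 3.1.** *There are absolute constants $\alpha,\kappa_0>0$ with the following property. Let $L,c,D>0$ with $\kappa=L/c\ge\kappa_0$, and let $\delta=cD^2/\kappa^2$. Then there exist a dimension $d$, a compact convex set $C\subset\mathbb R^d$ of diameter at most $D$, a point $x^g\in C$ and a finite family of operators $F:C\to\mathbb R^d$ such that*

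a) *every member of the family is pseudomonotone and $L$-Lipschitz on $C$;*

b) *for every randomized algorithm making at most $\alpha\kappa^3/\log^9\kappa$ queries, there is a member for which, with probability at least $9/10$, the output lies at distance at least $\alpha D/\log^2\kappa$ from every $\delta$-solution of (REP).*

*Proof.* Let $m$ be the largest power of two with $2c_0K\le\kappa$. Then $\Lambda=O(\log\kappa)$ and $m=\Omega(\kappa/\log^3\kappa)$.

With $s=D/(4m)$, replace $C$ by $sC$ and $F$ by $2cs\,F(\cdot/s)$. This reduces the theorem to the case $c=1/2$, $D=4m$, $L=\kappa/2$. In that case a) follows from Lemma 3.2. Moreover,

$$\delta=\frac{8m^2}{\kappa^2}\le\frac1{128c_0^2\Lambda^6}<\frac{\rho^2}4,$$

provided that $c_0$ was chosen large enough.

Consider an algorithm making fewer than $N/2$ queries. Add dummy queries so that its output is the point $z^{N/2}$ that follows the queries $z^1,\dots,z^{N/2-1}$. Fix its seed and choose the branch uniformly at random.

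Run the following simulation. Answer $z^k$ by $F(z^k)$ if $x^k(Y_k)\le\varepsilon$, and by zero otherwise. By Lemma 3.4 and induction, $z^k$ depends only on $i_1,\dots,i_{k-1}$ in this simulation.

Given these vertices, $i_k$ is uniform among $\Delta$ children. Their subtrees are disjoint and $x^k(V)\le N$. Hence

$$\Pr\{x^k(Y_k)>\varepsilon\}\le\frac N{\varepsilon\Delta}\le\frac1{10N}.$$

With probability at least $9/10$, none of these events occurs. The simulation then coincides with the real run, and $x^{N/2}(Y_{N/2})\le\varepsilon$.

The last $T/2$ blocks lie in $Y_{N/2}$, and the part of $\bar x$ on them has norm $\mu m/\sqrt2$. By Lemma 3.3, the distance from the output to every $\delta$-solution is at least

$$\mu m/\sqrt2-\varepsilon-\rho\ge\mu m/2=\mu D/8.$$

Averaging over the seed yields one branch for which this happens with probability at least $9/10$. Since $N=\Omega(\kappa^3/\log^9\kappa)$ and $\mu=\Omega(1/\log^2\kappa)$, assertion b) follows. □

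**Remark 3.1.** The instances are finite-dimensional and continuous, so (EP) and (REP) have exact solutions. The extension $F\circ P_C$ is $L$-Lipschitz on $\mathbb R^d$, and queries to it outside $C$ give no further information. Thus the theorem also applies when $f$ is defined on the whole space and is pseudomonotone on $C$, as in Sections 2–4 of [8].

# 4 A RADIUS CONTINUATION ALGORITHM

In this section $f$ is any bifunction satisfying $(A_1)$–$(A_3)$. We assume that $\kappa\ge1$ and translate so that $x^g=0$. Write

$$\delta=\theta cD^2\quad(0<\theta\le1),\qquad \eta=\frac{\theta^2}{121\kappa^3},\qquad C_r=\{x\in C:\|x\|\le r\}.$$

By $(A_3)$,

$$|f(x,w)-f(x,y)-f(y,w)|\le L\|x-y\|\|w-y\|.\tag{7}$$

Together with $(A_2)$, this shows that $f(\cdot,w)$ is continuous on segments. A bifunction with this property that satisfies $(A_1)$ and $(A_2)$ has an equilibrium on each nonempty bounded closed convex subset of $C$ [4]. In particular, it has one on $C_r$.

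For $r>0$, the origin is a Slater point for the ball constraint. So every solution $x$ on $C_r$ has a multiplier $\lambda\ge0$ such that $\lambda(\|x\|-r)=0$ and

$$f(x,w)+\lambda\langle x,w-x\rangle\ge0\quad\forall w\in C.$$

We call $(y,\lambda)$ a *pair of radius $r$* if $y\in C_r$, $\lambda\ge0$, $\lambda(\|y\|-r)=0$ and

$$f(y,w)+\lambda\langle y,w-y\rangle\ge-\eta r\max\{\lambda,c\}\,\|w-y\|\quad\forall w\in C.\tag{8}$$

The pair is *high* if $\lambda\ge c$, and *low* otherwise.

**Lemma 4.1.** *Let $x$ solve the equilibrium problem on $C_s$.*

a) *If $(y,\lambda)$ is a high pair of radius $r\le s$, then $\|x-y\|\le\sqrt{s^2-r^2}+2\eta r$.*

b) *If $x$ has a multiplier $\lambda\ge c$, then $f(y,x)\le-\frac c4\|y-x\|^2$ for every $y\in C_s$ with $\|y-x\|\le s/(8\kappa)$.*

*Proof.* a) By $(A_1)$, $f(y,x)\le0$. So (8) gives $\langle y,x-y\rangle\ge-\eta r\|x-y\|$. Hence $\|x-y\|^2\le s^2-r^2+2\eta r\|x-y\|$, which implies a).

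b) Put $d=\|y-x\|$, which we may assume positive, and $b=f(x,y)$. Since $\|y\|\le\|x\|=s$, we have $b\ge\lambda\langle x,x-y\rangle\ge cd^2/2$. It suffices to show that $f(y,x)\le-b/2$. If $b\ge2Ld^2$, this follows from (7) with $w=x$.

Otherwise let $x_t=(1-t/s)x$ for $0\le t\le d$. The multiplier inequality and (7) give

$$f(x,x_t)\ge cts\ge8Ldt,\qquad |b-f(x,x_t)-f(x_t,y)|\le2Ldt.$$

Thus $f(x_d,y)<0<f(x_0,y)$, and $f(x_t,y)=0$ for some $t$. For this $t$ we have $Ldt\le b/6$ and $f(x,x_t)\ge b-2Ldt$. Also $f(y,x_t)\le0$ by $(A_1)$. Now $(A_3)$ yields

$$f(y,x)\le f(y,x_t)-f(x,x_t)+Ldt\le-b+3Ldt\le-b/2.\qquad\square$$

An extragradient step on $C_s$ from $z\in C_s$ computes

$$y=\operatorname*{argmin}_{C_s}\{f(z,\cdot)+L\|\cdot-z\|^2\},\qquad z^+=\operatorname*{argmin}_{C_s}\{f(y,\cdot)+L\|\cdot-z\|^2\}.\tag{9}$$

Let $\lambda$ be a multiplier of the ball constraint in the first program. Its optimality condition and (7) give

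$$f(y,w)+\lambda\langle y,w-y\rangle\ge-3L\|z-y\|\|w-y\|\quad\forall w\in C.\tag{10}$$

For $x\in C_s$, strong convexity of the two programs gives

$$f(z,z^+)-f(z,y)\ge L\big(\|y-z\|^2+\|y-z^+\|^2-\|z-z^+\|^2\big),$$

$$f(y,x)-f(y,z^+)\ge L\big(\|z^+-z\|^2+\|z^+-x\|^2-\|z-x\|^2\big).$$

Add these inequalities and use (7) in the form

$$f(z,z^+)-f(z,y)-f(y,z^+)\le L\big(\tfrac14\|z-y\|^2+\|z^+-y\|^2\big).$$

The result is the usual estimate

$$\|z^+-x\|^2\le\|z-x\|^2-\tfrac34\|z-y\|^2+f(y,x)/L.\tag{11}$$

Suppose that a high pair of radius $r$ is available and that $r\le s\le r(1+1/(5000\kappa^2))$. To *test* $s$, start from the point of this pair and perform $\lceil16\kappa\log(1/\eta)\rceil+1$ steps (9). The test *succeeds* if the last step has $3L\|z-y\|\le\eta sc$ and $\lambda\ge c$. By (10), $(y,\lambda)$ is then a high pair of radius $s$.

**Lemma 4.2.** *If the test of $s$ fails, there is a low pair $(y',\lambda')$ of radius $s$ such that $y'$ lies within $\eta s$ of a solution on $C_s$.*

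*Proof.* Take a solution $x$ on $C_s$ and a multiplier. If the multiplier is less than $c$, they form the required pair. Assume that it is at least $c$.

By Lemma 4.1 a), the starting point is within $s/(24\kappa)$ of $x$. Since $f(y,x)\le0$, inequality (11) shows that $\|z-x\|$ does not increase. It also gives $\|z-y\|\le2\|z-x\|$, and hence $\|y-x\|\le3\|z-x\|$. So Lemma 4.1 b) applies at every step, and (11) becomes

$$\|z^+-x\|^2\le\|z-x\|^2-\frac{\|z-y\|^2+\|y-x\|^2}{4\kappa}\le\Big(1-\frac1{8\kappa}\Big)\|z-x\|^2.$$

At the last step, therefore, $\|z-x\|\le\eta s/(6\kappa)$. This gives $3L\|z-y\|\le\eta sc$ and $\|y-x\|\le\eta s$. As the test fails, $\lambda<c$, and $(y,\lambda)$ is the required pair. □

**Algorithm 1.**

*Step 0.* Set $r=\eta^2D/\kappa$. Compute $(y,\lambda)$ from the first program in (9), on $C_r$ and with $z=0$. If $\lambda<3L/\eta$, output $y$.

*Step 1.* Test $s=r(1+1/(5000\kappa^2))$. If the test succeeds, replace the current pair by the new one, set $r=s$ and repeat Step 1.

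*Step 2.* While $s-r>\eta^2r$, test the midpoint of $[r,s]$. On success, replace $r$ by the midpoint and update the current pair. On failure, replace $s$ by the midpoint.

*Step 3.* With $y$ the point of the current pair, output $\hat x=\operatorname{argmin}_C\{f(y,\cdot)+\frac c2\|\cdot\|^2\}$.

**Theorem 4.1.** *Suppose that $(A_1)$–$(A_3)$ hold, that $\kappa\ge1$ and that $0<\theta\le1$. Then Algorithm 1 outputs a $\theta cD^2$-solution of (REP) after $O(\kappa^3\log^2(2\kappa/\theta))$ queries. Each query is followed by one strongly convex program, over $C$ or over its intersection with a ball.*

*Proof.* If the algorithm stops at Step 0, then (10) shows that $y$ solves (REP) with error at most $(6L/\eta)rD=6\eta cD^2\le\delta$. Otherwise (10) shows that $(y,\lambda)$ is a high pair.

A high pair has radius $r=\|y\|\le D$. Thus Step 1 makes $O(\kappa^2\log(\kappa/\eta))$ tests, and Step 2 makes $O(\log(1/\eta))$ tests. This proves the bound on the number of queries.

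At Step 3 we have a high pair $(y,\lambda)$ of radius $r$. By Lemma 4.2, there is also a low pair $(y',\lambda')$ of radius $s\le(1+\eta^2)r$. Lemmas 4.1 a) and 4.2 give $\|y-y'\|\le6\eta D$.

The point $\hat x$ satisfies

$$f(y,w)-f(y,\hat x)+c\langle\hat x,w-\hat x\rangle\ge0\quad\forall w\in C.\tag{12}$$

Add (12) with $w=y$ to (8) with $w=\hat x$. After rearranging,

$$c\|\hat x-y\|\big(\|\hat x-y\|-\eta r\big)\le(\lambda-c)\big(\langle y,\hat x-y\rangle+\eta r\|\hat x-y\|\big).$$

So either $\|\hat x-y\|\le\eta r$, or the last bracket is positive. In both cases $\langle y,\hat x-y\rangle\ge-\eta D^2$. Consequently

$$\langle y',\hat x-y'\rangle\ge-\eta D^2-2D\|y-y'\|\ge-13\eta D^2.$$

Next, (7) and (12) with $w=y'$ give $f(y',\hat x)\le c\langle\hat x,y'-\hat x\rangle+6\eta LD^2$. Combining this with (8) for the low pair, we obtain

$$c\|\hat x-y'\|^2\le(\lambda'-c)\langle y',\hat x-y'\rangle+6\eta LD^2+2\eta cD^2\le21\kappa\eta cD^2.$$

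Hence $\|\hat x-y\|\le11\sqrt{\kappa\eta}\,D$. Finally, by (7) and (12),

$$f(\hat x,w)+c\langle\hat x,w-\hat x\rangle\ge-L\|\hat x-y\|D\ge-\theta cD^2\quad\forall w\in C.\qquad\square$$

**Corollary 4.1.** *Fix $p\ge2$ and let $\delta=cD^2/\kappa^p$. Over all dimensions and all problems satisfying $(A_1)$–$(A_3)$, the worst-case number of queries needed to find a $\delta$-solution of (REP) is $\kappa^{3+o(1)}$ as $\kappa\to\infty$. This holds for deterministic algorithms and for randomized algorithms with success probability $1/2$. It remains true for the subclass of variational inequalities.*

*Proof.* Every such $\delta$-solution is a $cD^2/\kappa^2$-solution. Apply Theorems 3.1 and 4.1. □

# 5 COMPARISON WITH THE BILEVEL APPROACH

Let $\mathcal S$ be the solution set of (EP), and put $R=\operatorname{dist}(x^g,\mathcal S)$. An exact solution $x_c$ of (REP) satisfies $\|x_c-x^g\|\le R$ by [8, Lemma 2.1 a)]. Thus

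$$\|x_c-x^g\|\le R,\qquad f(x_c,w)\ge-cR\|w-x_c\|\quad\forall w\in C.\tag{13}$$

These two estimates are what make $x_c$ an approximation for the bilevel problem $\min\{\|x-x^g\|:x\in\mathcal S\}$.

Consider the following fixed-step form of the hybrid scheme of [8]; see also [18]. Start from $x^1=x^g$. Given $x^k$, compute $y^k$ and $u^k:=z^+$ by (9), on $C$ and with $z=x^k$. Let $x^{k+1}$ be the projection of $x^g$ onto

$$\{w\in C:\ \|u^k-w\|\le\|x^k-w\|,\ \ \langle x^g-x^k,w-x^k\rangle\le0\}.$$

The next statement follows from the standard analysis of this scheme. We include it for comparison.

**Proposition 5.1.** *Under $(A_1)$–$(A_3)$, some $k\le\lceil144\kappa^2\rceil$ satisfies*

$$\|y^k-x^g\|\le\Big(1+\frac1{3\kappa}\Big)R,\qquad f(y^k,w)\ge-cR\|w-y^k\|\quad\forall w\in C.$$

*One may take the index in this range that minimizes $\|x^k-y^k\|$.*

*Proof.* By (11) and induction, each set onto which we project contains $\mathcal S$. Hence $\|x^k-x^g\|\le R$. The second constraint gives

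$$\|x^{k+1}-x^g\|^2\ge\|x^k-x^g\|^2+\|x^{k+1}-x^k\|^2,$$

so that $\sum_k\|x^{k+1}-x^k\|^2\le R^2$. The first constraint gives $\|x^k-u^k\|\le2\|x^{k+1}-x^k\|$.

The two objectives in (9) are $2L$-strongly convex, and their difference is $L\|x^k-y^k\|$-Lipschitz. Therefore $\|u^k-y^k\|\le\frac12\|x^k-y^k\|$, and so $\|x^k-y^k\|\le4\|x^{k+1}-x^k\|$.

It follows that $\|x^k-y^k\|\le R/(3\kappa)$ for some $k$ in the stated range. Both assertions now follow, the second from (10) with $\lambda=0$. □

**Conclusion.** For Lipschitz pseudomonotone problems in unrestricted dimension, one accurate proximal step costs $\kappa^{3+o(1)}$ queries. For monotone operators the exponent is at most one. The estimates (13) can be matched, up to the factor $1+1/(3\kappa)$, with $O(\kappa^2)$ queries by avoiding the subproblem. The lower bound uses a dimension exponential in a power of $\kappa$, tolerances $\delta\le cD^2/\kappa^2$, and pseudomonotonicity on $C$ only. We have not determined the exact logarithmic factors, nor the exponent for operators that are pseudomonotone on the whole space.

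# References

[1] A. Alacaoglu, D. Kim, S.J. Wright (2024). Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071.

[2] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[3] A.S. Antipin (1995). The convergence of proximal methods to fixed points of extremal mappings and estimates of their rate of convergence. *Comput. Math. Math. Phys.* 35:539-551.

[4] M. Bianchi, S. Schaible (1996). Generalized monotone bifunctions and equilibrium problems. *J. Optim. Theory Appl.* 90:31-43.

[5] J.M.M. Brito, F. Lara, J. Yuan (2026). Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997.

[6] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184:71-120.

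[7] J.-P. Crouzeix, J.A. Ferland (1996). Criteria for differentiable generalized monotone maps. *Math. Program.* 75:399-406.

[8] B.V. Dinh, P.G. Hung, L.D. Muu (2014). Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems. *Numer. Funct. Anal. Optim.* 35:539-563.

[9] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5:379-416.

[10] P.G. Hung, L.D. Muu (2011). The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions. *Nonlinear Anal.* 74:6121-6129.

[11] V.K. Ivanov (1962). On linear problems which are not well-posed. *Dokl. Akad. Nauk SSSR* 145:270-272.

[12] G.M. Korpelevich (1976). The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* 12:747-756.

[13] A.S. Nemirovsky, D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

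[14] Yu. Nesterov, L. Scrimali (2011). Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* 31:1383-1396.

[15] T.D. Quoc, L.D. Muu, V.H. Nguyen (2008). Extragradient algorithms extended to equilibrium problems. *Optimization* 57:749-776.

[16] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin (2026). Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296.

[17] A. Soleymani, G. Farina, P. Jaillet (2026). Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.

[18] M.V. Solodov, B.F. Svaiter (2000). Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* 87:189-202.

[19] N.N. Tam, J.C. Yao, N.D. Yen (2008). Solution methods for pseudomonotone variational inequalities. *J. Optim. Theory Appl.* 138:253-273.

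[20] B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *Adv. Neural Inf. Process. Syst.* 29.
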